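# A Parity Obstruction in Neural Compilation: Which Activations Emulate the Max Gate, and at What Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kratsios, Brugiapaglia, Kim, Cousins and Sáez de Ocáriz Borde compile real circuits into networks with definable non-linearities, paying $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ to emulate one max gate to accuracy $\varepsilon$. We study when this dependence on $\varepsilon$ can be removed, allowing arbitrary depth and weights.

To an activation definable in an o-minimal structure with power expansions, we attach a subring of $\mathbb R\times\mathbb F_2$. Networks of bounded size emulate the max gate if and only if this ring contains $(0,1)$. For $|x|^\alpha$, this happens exactly when $\alpha$ is algebraic and its primitive minimal polynomial has odd constant term. Thus $|x|^{\sqrt3}$ emulates ReLU at bounded size, while $|x|^{\sqrt2}$ and $|x|^\pi$ do not.

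For finite dictionaries of semialgebraic, possibly multivariate, non-linearities we prove a trichotomy. The max gate costs $\Theta(1)$, $\Theta(\log\log(1/\varepsilon))$ or $\Theta(\log(1/\varepsilon))$ neurons, and a geometric criterion decides which.

*Keywords:* real circuits, lower bounds, o-minimality, monodromy.

## 1. The Gap: Universality Does Not Determine the Cost of a Gate

The compilation theorem of [1, Theorem 3.2] replaces each gate of a circuit by a small network. Addition and multiplication need boundedly many neurons at every accuracy. The emulators for maxima, radicals and reciprocals grow as the error shrinks [1, Table 6].

$$\textit{For which non-linearities is this growth necessary, and how fast must it be?}\tag{Q}$$

The max gate is the basic case. It is affinely equivalent to ReLU and to $|x|$, so its cost also governs how ReLU constructions transfer to other activations. The following table shows that the answer does not depend on smoothness or shape.

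| Activation | Neurons for one max gate | Source |
|---|---|---|
| $x^2$ | $\Theta(\log(1/\varepsilon))$ | [6, 17] |
| $(1+x^2)^{-1}$ | $\Theta(\log\log(1/\varepsilon))$ | essentially [3] |
| $(1+x^2)^{1/2}$ | $\Theta(1)$ | rescaling |
| $(1+x^2)^{1/3}$, $(1+x^4)^{1/2}$ | $\Theta(\log\log(1/\varepsilon))$ | Theorems 3.1 and 3.2 |
| $\lvert x\rvert^{\sqrt3}$ | $\Theta(1)$ | Corollary 4.1 |
| $\lvert x\rvert^{\sqrt2}$, $\lvert x\rvert^{\pi}$ | unbounded | Corollary 4.1 |

### 1.1 Qualitative and Quantitative Answers

Expand an activation at every point, including infinity, in the monomials $|t|^\alpha\operatorname{sgn}(t)^e$, where $e\in\mathbb F_2$.

**Informal Theorem (cf. Theorem 3.1).** *Emulation of the max gate at bounded size fails exactly when $\alpha\mapsto e$ extends to a ring homomorphism into $\mathbb F_2$.*

**Informal Theorem (cf. Theorem 3.2).** *A semialgebraic dictionary pays a constant if it has a kink along a rational curve, and $\log(1/\varepsilon)$ if it is polynomial. Every other one pays $\log\log(1/\varepsilon)$.*

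### 1.2 Related Work

**Emulating ReLU.** Zhang, Lu and Zhao [2] give three sufficient conditions for emulation at bounded size, covering the common activations. They ask which activations fail, and observe that rational ones do. Theorem 3.1 answers their question for a broad tame class. We know of no earlier non-rational example of failure. Limits of fixed-size networks are also studied in [7].

**Polynomial and rational networks.** Following Telgarsky [4], Boullé, Nakatsukasa and Townsend [3] proved that rational networks need $\Theta(\log\log(1/\varepsilon))$ parameters for ReLU. This is the closest quantitative result, and we reuse its Zolotarev upper bound. The polynomial rate follows from [6, 17]. The recent lower bounds of Tang and Townsend [5] for networks with smooth activations assume bounded weights.

The polynomial and rational lower bounds count degrees. That method cannot handle algebraic activations, because $\sqrt{x^2+\varepsilon^2}$ has degree two and lies within $\varepsilon$ of $|x|$. The new parts of Theorem 3.2 are the kink criterion and the lower bound for every dictionary without a kink.

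**Tame geometry.** Our ring is a signed relative of Miller's field of exponents [8]. The absence of kinks is a variant of Kurdyka's arc-analyticity [9], which Bierstone and Milman [10] studied by resolution of singularities. We borrow the use of hyperbolic geometry on wide annuli from Binyamini and Novikov [11], and the use of Bézout's inequality on circuits from Strassen [12].

### 1.3 Organization of the Paper

Section 2 gives definitions, Section 3 the main results, and Section 4 their consequences. Section 5 explains the method and Section 6 concludes. The appendices contain the proofs.

## 2. Preliminaries

### 2.1 Networks and Free Gates

Throughout, $\Sigma$ is a finite set of continuous functions $f:\mathbb R^r\to\mathbb R$ of possibly different arities, definable in an o-minimal expansion of the real field. As in [1, Theorem 3.2], we assume that some member is not piecewise linear.

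A *network with $n$ neurons* computes $y_j=f_j(u_j)$ for $j=1,\dots,n$, where $f_j\in\Sigma$ and $u_j$ is affine in $(x,y_1,\dots,y_{j-1})$. Its output $F$ is affine in $(x,y_1,\dots,y_n)$. Let $S_\Sigma(\varepsilon)$ be the least $n$ for which some such $F$ is within $\varepsilon$ of $|x|$ on $[-1,1]$.

This model contains the layered networks of [1] over the dictionary generated by $\Sigma$. Every useful neuron has a non-zero outgoing weight, so our lower bounds also apply to their parameter counts. Conversely, the identity blocks of [1, Proposition A.1] remove skip connections at a cost independent of the accuracy.

**Definition 2.1 (Free Function).** A function on an open set is *free* if, for some $n$, it is a locally uniform limit of networks with $n$ neurons.

Affine combinations and compositions of free functions are free, and the neuron counts add. Locally uniform limits are free when the count stays bounded. In particular, continuous derivatives of free functions are free. Multiplication is free by [1, Proposition A.4]. By homogeneity, $|x|$ is free if and only if $S_\Sigma$ is bounded.

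### 2.2 The Exponent Ring

For $\lambda=(\alpha,e)$ in the product ring $\mathbb R\times\mathbb F_2$ and $t\ne0$, put
$$t^\lambda=|t|^\alpha\operatorname{sgn}(t)^e .$$
Then $t^\lambda t^\mu=t^{\lambda+\mu}$ and $(t^\lambda)^\mu=t^{\lambda\mu}$. The unit $(1,1)$ gives $t$, while $(1,0)$ gives $|t|$ and $(0,1)$ gives $\operatorname{sgn}t$.

A function $u$ on a punctured neighbourhood of $0$ has the *power expansion* $\sum c_\lambda t^\lambda$ if, for every $M$,
$$u(t)=\sum_{\alpha\le M}c_\lambda t^\lambda+o(|t|^M)\qquad(t\to0),$$
and this sum is finite. The expansion is unique. Its *exponents* are the $\lambda$ with $c_\lambda\ne0$.

An o-minimal structure *has power expansions* if every definable $u$ has one. Examples are the semialgebraic structure, $\mathbb R_{\rm an}$ (where one-sided germs are convergent Puiseux series [14]), and $\mathbb R_{\rm an}$ with all real powers adjoined [8].

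**Definition 2.2 (Exponent Ring).** Let $\Sigma$ consist of univariate functions definable in such a structure. Then $\Lambda(\Sigma)$ is the unital subring of $\mathbb R\times\mathbb F_2$ generated by the exponents of $\sigma(p+t)$ and $\sigma(1/t)$, for $\sigma\in\Sigma$ and $p\in\mathbb R$. Its projection to $\mathbb R$ is $\Lambda_0(\Sigma)$.

This ring is countable. Indeed, for each $k$ a definable function is $C^k$ off a finite set, so all but countably many $p$ contribute only integer multiples of the unit.

### 2.3 Kinks Along Curves

**Definition 2.3 (Kink).** A function $f:\mathbb R^r\to\mathbb R$ *has a kink* if there are real Laurent polynomials $\gamma_1,\dots,\gamma_r,p$, an integer $j$ and a constant $c\ne0$ such that
$$f(\gamma(t))=p(t)+c\operatorname{sgn}(t)\,t^j+o(|t|^j)\qquad(t\to0).$$

The curve may pass through infinity. For example, $\sqrt{1+x^2}$ has a kink along $x=1/t$.

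## 3. Main Results

### 3.1 Main Qualitative Result: The Parity Criterion

**Theorem 3.1 (Parity Criterion).** *Let $\Sigma$ consist of univariate activations definable in a structure with power expansions.*

1. ***Invariance.*** *If $\tau:\mathbb R\to\mathbb R$ is free and definable in that structure, then $\Lambda(\{\tau\})\subseteq\Lambda(\Sigma)$.*
2. ***Characterization.*** *The function $|x|$ is free if and only if $(0,1)\in\Lambda(\Sigma)$.*

*Proof.* See Appendix A.

A unital subring omits $(0,1)$ exactly when it is the graph of a homomorphism into $\mathbb F_2$. This gives the informal statement in Section 1.1.

**Discussion: The Role of the Structure.** It is not enough that the activation itself has power expansions. The function $\sigma(x)=(1+x^2)^{-1}+e^{-x^2}$ has exponent ring $\mathbb Z$. However, $N^2\sigma(Nx)\to x^{-2}$, so the reciprocal is free, and hence so is $e^{-x^2}$. It follows that
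$$e^x=\lim_{N\to\infty} e^{N^2}e^{-(N-x/(2N))^2}\qquad\text{and}\qquad |x|=\lim_{N\to\infty} x\bigl(1-2\exp(-e^{Nx})\bigr)$$
are free.

### 3.2 Main Quantitative Result: A Trichotomy

Implied constants below may depend on $\Sigma$ and on the gate, and $\varepsilon\to0$.

**Theorem 3.2 (Trichotomy).** *Let $\Sigma$ be semialgebraic, with members of any arities.*

1. *If some member has a kink, then $S_\Sigma(\varepsilon)=\Theta(1)$.*
2. *If no member has a kink and some member is not a polynomial, then $S_\Sigma(\varepsilon)=\Theta(\log\log(1/\varepsilon))$.*
3. *If every member is a polynomial, then $S_\Sigma(\varepsilon)=\Theta(\log(1/\varepsilon))$.*

Even a dictionary with a kink must pay for almost every radical.

**Theorem 3.3 (Radicals).** *Let $\Sigma$ be semialgebraic. For all but finitely many primes $\ell$, approximating $x^{1/\ell}$ within $\varepsilon$ on $[0,1]$ requires $\Omega(\log\log(1/\varepsilon))$ neurons. If $\Sigma$ is univariate, this holds for every prime that is not invertible in $\Lambda_0(\Sigma)$.*

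*Proofs.* See Appendix B.

## 4. Implications: How Far Compilation Can Be Improved

The following corollaries are proved in Appendix C.

### 4.1 Power Activations

**Corollary 4.1.** *Let $\Sigma=\{(1+x^2)^{\alpha/2}\}$ with $\alpha\ne0$, or $\Sigma=\{|x|^\alpha\}$ with $0<\alpha\ne1$. The max gate is free if and only if $\alpha$ is algebraic and its primitive minimal polynomial in $\mathbb Z[X]$ has odd constant term.*

The gap between $1$ and $\log\log(1/\varepsilon)$ disappears outside the semialgebraic class.

**Corollary 4.2.** *Let $\varphi(\varepsilon)\to\infty$ as $\varepsilon\to0$. For a residual set of $\alpha$, the dictionary $\Sigma=\{(1+x^2)^{\alpha/2}\}$ has $S_\Sigma(\varepsilon)\to\infty$, but $S_\Sigma(\varepsilon)\le\varphi(\varepsilon)$ for arbitrarily small $\varepsilon$.*

### 4.2 Compilation Without an Accuracy Overhead

The largest language of [1], $\mathbb G_{Rat}^{k,c,r^\star}$, contains arithmetic, maxima, reciprocals, and radicals of order at most $r^\star$.

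**Corollary 4.3.** *In the setting of Theorem 3.1, suppose that $\Lambda_0(\Sigma)$ consists of algebraic numbers, and let $r^\star\ge2$. All gates of $\mathbb G_{Rat}^{k,c,r^\star}$ are free if and only if $r^\star!$ is invertible in $\Lambda_0(\Sigma)$. In that case, every $N$-gate circuit that never divides by zero on $[-1,1]^d$ can be approximated there to any accuracy with $O(N)$ neurons.*

For example, the activation $(1+x^2)^{1/(2\,r^\star!)}$ removes both the dependence on $\varepsilon$ and the exponential dependence on depth from [1, Theorem 3.2].

### 4.3 Shortest Paths

For a fixed graph, [1, Corollary 5.1] approximates a shortest-path distance with size $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$. We obtain the exact order.

**Corollary 4.4.** *Fix $k\ge3$, $0<w_-<1/2$ and a semialgebraic $\Sigma$. Consider the distance between two vertices of the complete graph on $k$ vertices, as a function of edge weights in $[w_-,1]$. Approximating it within $\varepsilon$ takes $\Theta(1)$, $\Theta(\log\log(1/\varepsilon))$ or $\Theta(\log(1/\varepsilon))$ neurons, in the three respective cases of Theorem 3.2.*

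## 5. Explanation of the Proof Technique: Reflection Through the Origin

Both lower bounds show that a network which resembles $x$ at small positive inputs also resembles $x$, rather than $-x$, at some negative input.

**Bounded size.** Definable choice places the weights of ever better approximations on a curve. We run along that curve at speed $|t|^M$ while feeding in the input $t$. For generic $M$, exponents from the weights cannot cancel exponents from the input. The parity rule therefore survives even though the weights diverge.

**Growing size.** Bézout's inequality bounds the number of exceptional complex inputs by $C^n$. If $n$ is much smaller than $\log\log(1/\varepsilon)$, some very wide annulus avoids them all. Along its middle circle, each neuron's input stays in one chart of a resolution of singularities, where it behaves like a monomial arc. Without kinks, continuation through a suitable odd number of half-turns then returns the network's true value at a negative input. Montel's theorem prevents $F(x)/x$ from changing sign on the way.

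## 6. Conclusion

The cost of a max gate is determined by a parity invariant, and for semialgebraic dictionaries it has only three possible orders.

### 6.1 Future Work

We do not determine the rate for irrational powers such as $|x|^{\sqrt2}$, and Theorem 3.1 does not cover all o-minimal structures. Our lower bounds also concern a single gate. We leave open whether $N$ independent max gates need $\Omega(N\log\log(1/\varepsilon))$ neurons in case 2 of Theorem 3.2.

## Appendix A. Proof of Theorem 3.1

Write $\Lambda=\Lambda(\Sigma)$.

### A.1 Invariance

**Lemma A.1 (Closure).** *Let $G\subseteq\mathbb R\times\mathbb F_2$ be an additive group with $\Lambda\subseteq G$ and $\Lambda G\subseteq G$. Let $K_G$ be the ring of all germs, definable or not, that have a power expansion with exponents in $G$. Then $\sigma\circ u\in K_G$ for all $\sigma\in\Sigma$ and $u\in K_G$.*

*Proof.* Suppose first that $(0,1)\notin G$ or that $u$ is even. Then no $\alpha$ occurs in $u$ with both parities, and $(0,1)$ does not occur. There are two possibilities.

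- If $|u|\to\infty$, put $s=1/u$ and $h(s)=\sigma(1/s)$. The geometric series shows that $s\in K_G$.
- Otherwise $u\to p\in\mathbb R$. Put $s=u-p$ and $h(s)=\sigma(p+s)$.

In both cases $s\to0$, $\sigma\circ u=h\circ s$, and the exponents of $h$ lie in $\Lambda$.

The expansion of $s$ can vanish only in the second case. There $h(s)-h(0)=O(|s|^a)$ for some $a>0$, so $\sigma\circ u$ has the constant expansion $\sigma(p)$.

Otherwise $s=c\,t^\mu(1+w)$, where $c\ne0$, $\mu\in G$ has positive first coordinate, and $w\in K_G$ tends to $0$. For $\lambda=(\alpha,e)\in\Lambda$, the binomial series gives
$$s^\lambda=c^\lambda\,t^{\lambda\mu}(1+w)^\alpha\in K_G .$$
Substituting $s$ into longer and longer truncations of the expansion of $h$ shows that $h\circ s\in K_G$.

Finally, if $(0,1)\in G$, then $\operatorname{sgn}t$ and the even germs $u(\pm|t|)$ belong to $K_G$. The previous case applies to each term of
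$$\sigma(u(t))=\tfrac{1+\operatorname{sgn}t}{2}\,\sigma(u(|t|))+\tfrac{1-\operatorname{sgn}t}{2}\,\sigma(u(-|t|)).\qquad\square$$

*Proof of Theorem 3.1(1).* There are finitely many choices of $(f_1,\dots,f_n)$, so a single architecture $F_\theta$ approximates $\tau$ arbitrarily well. By definable choice [13], there is a definable curve $\theta(\eta)$, $0<\eta<1$, with
$$|F_{\theta(\eta)}(x)-\tau(x)|\le\eta\qquad\text{for }|x|\le1/\eta .$$

Let $v(t)$ be $p+t$ or $1/t$, and let $\lambda=(\alpha,e)$ be an exponent of $\tau\circ v$. Choose a countable field $E\subset\mathbb R$ containing $\alpha$, $\Lambda_0(\Sigma)$, and all powers of $\eta$ that occur as exponents in the expansions of the coordinates of $\theta$. Choose a real number $M>\max(1,\alpha)$ outside $E$, and put
$$G=\Lambda+\{(M\beta,0):\beta\in E\}.$$
This group satisfies the hypotheses of Lemma A.1. The input $v(t)$ and the weights $\theta(|t|^M)$ lie in $K_G$. By induction over the neurons, so does
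$$F_{\theta(|t|^M)}(v(t))=\tau(v(t))+O(|t|^M).$$
Since $\alpha<M$, uniqueness of expansions gives $\lambda=\mu+(M\beta,0)$ for some $\mu\in\Lambda$ and $\beta\in E$. Then $M\beta\in E$, which forces $\beta=0$. Hence $\lambda\in\Lambda$. $\square$

### A.2 Characterization

**Lemma A.2 (Switch).** *Let $\sigma:\mathbb R\to\mathbb R$ be free and non-polynomial, and suppose that $\sigma(1/t)$ has a power expansion.*

1. *Some finite linear combination $b$ of translates of $\sigma$ satisfies $b(0)=1$ and $b(t)\to0$ as $t\to+\infty$.*
2. *Suppose that $g$ is free on a punctured interval about $0$, vanishes on its left half, and has no zero on its right half. Then $|x|$ is free.*

This lemma does not require $\Sigma$ to be univariate.

*Proof.* (1) Near $+\infty$, $\sigma$ is a finite sum of terms $c\,t^\alpha$ plus $o(1)$. If the integer $m\ge1$ exceeds all these $\alpha$, every finite difference $\Delta_h^m\sigma$ tends to $0$ there. By Fréchet's theorem, a continuous function whose $m$-th differences all vanish is a polynomial. So $\Delta_h^m\sigma(x_0)\ne0$ for some $h$ and $x_0$. Take $b(t)=\Delta_h^m\sigma(x_0+t)/\Delta_h^m\sigma(x_0)$.

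(2) Rescale so that the interval contains $[-1,1]$, and put $B=\sup_{t\ge0}|b(t)|$. Given $0<\delta<1$, choose $N>0$ with $|b(Ng^2)|<\delta$ on $[\delta,1]$.

Next choose a network $\hat g$, of size independent of $\delta$, so close to $g$ on $\delta\le|x|\le1$ that $H=b(N\hat g^2)$ is within $2\delta$ of $\mathbf 1_{x<0}$ there. Whatever $\hat g$ does near $0$, we have $|H|\le B$. Hence $x(1-2H(x))$ is within $(4+2B)\delta$ of $|x|$ on $[-1,1]$. It is free with a neuron count independent of $\delta$. $\square$

**Lemma A.3 (Extraction).** *If $\lambda$ is an exponent of $\sigma(p+t)$ for some $\sigma\in\Sigma$, then $t^\lambda$ is free on $\mathbb R\setminus\{0\}$. If $\lambda$ is an exponent of $\sigma(1/t)$, the same holds for $t^{-\lambda}$.*

*Proof.* Write $\lambda=(\alpha,e)$, and take the even or odd part of $\sigma(p+t)$ according to $e$. For each of its finitely many exponents $(\beta,e)$ with $\beta<\alpha$, apply the operator $h(t)\mapsto h(2t)-2^\beta h(t)$. The result is a network $h$ with $h(t)\sim c\,t^\lambda$ and $c\ne0$. As $\eta\downarrow0$, $h(\eta t)/(c\eta^\alpha)\to t^\lambda$ locally uniformly off $0$.

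For the second claim, apply the same argument to the expansion $\sigma(x)\sim\sum c_\lambda x^{-\lambda}$ at infinity, with dilations tending to infinity. $\square$

*Proof of Theorem 3.1(2).* If $|x|$ is free, part (1) gives $(1,0)\in\Lambda$, and hence $(0,1)\in\Lambda$.

Conversely, suppose that $(0,1)\in\Lambda$. Let $\Lambda_+$ be the set of $\lambda$ for which $t^\lambda$ is free on $\mathbb R\setminus\{0\}$. It contains zero and the unit. It is closed under sums by multiplication of functions, and under products by composition. Thus $\Lambda_+-\Lambda_+$ is a ring, and by Lemma A.3 it contains $\Lambda$.

Choose $\mu,\nu\in\Lambda_+$ with $\mu-\nu=(0,1)$. The free function $t^\mu+t^\nu=t^\nu(1+\operatorname{sgn}t)$ vanishes for $t<0$ and is positive for $t>0$. Some member of $\Sigma$ is non-polynomial, since otherwise $\Lambda=\mathbb Z\cdot(1,1)$. Lemma A.2 finishes the proof. $\square$

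## Appendix B. Proofs of Theorems 3.2 and 3.3

Here $\Sigma$ is semialgebraic. We call it *kink-free* if no member has a kink. We use three classical theorems.

- **Hironaka [15].** A smooth quasi-projective variety over $\mathbb R$ is a dense open subset of a smooth projective variety over $\mathbb R$, with complement a simple normal crossings divisor.
- **Montel–Marty.** There is an absolute constant $C_0$ such that a holomorphic function on a disc of radius $W$ which is constant or omits $0$ and $1$ has spherical derivative at most $C_0/W$ at the centre.
- **Bézout [16].** A system of $j$ polynomial equations of degree at most $D$ has at most $D^j$ isolated solutions in $\mathbb C^j$.

### B.1 Step 1: Arcs and Strata

An *arc* is a tuple $\gamma$ of germs meromorphic at $0$ with real Laurent coefficients. For $f\in\Sigma$, the germ $f\circ\gamma$ is definable in $\mathbb R_{\rm an}$, so it has a convergent Puiseux expansion on each side of $0$. Let $q(f,\gamma)$ be the least common denominator of the exponents in these two expansions.

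**Lemma B.1 (Arcs).** *If $f$ has no kink, then $q=q(f,\gamma)$ is odd, and $f(\gamma(t^q))$ agrees with a single meromorphic germ on both sides of $0$.*

*Proof.* Suppose that $q$ is even. After possibly replacing $\gamma(t)$ by $\gamma(-t)$, the right-hand expansion has an exponent $a/q$ with $a$ odd. Then $f(\gamma(t^q))$ is a Laurent series in $|t|$ with an odd exponent.

So if either conclusion fails, $f$ has different one-sided Laurent expansions along $\tilde\gamma(t)=\gamma(t^q)$. If they first differ at order $j$, then
$$f(\tilde\gamma(t))=p(t)+c\operatorname{sgn}(t)t^j+o(|t|^j)$$
for a Laurent polynomial $p$ and some $c\ne0$.

It remains to replace $\tilde\gamma$ by a tuple of Laurent polynomials. Choose an integer $A$ with $\|\tilde\gamma(t)\|+1\le|t|^{-A}$ for small $t$. For $t>0$, let $\delta(t)$ be the supremum of those $\delta\le1$ such that
$$\|x\|,\|x'\|\le t^{-A}\ \text{ and }\ \|x-x'\|\le\delta\quad\Longrightarrow\quad|f(x)-f(x')|\le t^{|j|+1}.$$
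This function is semialgebraic, and positive by uniform continuity. Hence $\delta(t)>t^B$ for some $B$ and all small $t>0$. Truncating $\tilde\gamma$ beyond order $B$ changes $f\circ\tilde\gamma$ by $o(|t|^j)$. This exhibits a kink, a contradiction. $\square$

**Lemma B.2 (Strata).** *For each $f\in\Sigma$ of arity $r$, there are finitely many pairs $(U,P)$ with the following properties.*

1. *$U=\{e_1=\dots=e_m=0,\ h\ne0\}\subseteq\mathbb C^r$ is smooth and irreducible, where the $e_i$ and $h$ are real polynomials.*
2. *$P\in\mathbb R[u,y]$, and its leading coefficient and discriminant in $y$ have no zero on $U$.*
3. *$P(u,f(u))=0$ on $U(\mathbb R)$, and the sets $U(\mathbb R)$ cover $\mathbb R^r$.*

*Proof.* We cover an arbitrary real algebraic set $V$, by induction on its dimension. We may assume that $V$ is irreducible. The graph of $f|_V$ has dimension $\dim V$, so a non-zero element of $\mathbb R[V][y]$ vanishes on it. Let $P$ be its square-free part over $\mathbb R(V)$, with denominators cleared.

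Choose a real polynomial $h$, not identically zero on $V$, such that on the part $U$ of the complexification of $V$ where $h\ne0$, properties 1 and 2 hold and $P$ has the same roots as the original polynomial. Then apply the induction hypothesis to $V\cap\{h=0\}$. $\square$

### B.2 Step 2: Continuing One Neuron

Write $\Omega_W=\{\zeta\in\mathbb C:|\operatorname{Re}\zeta|<W\}$. Call a map on $\Omega_W$ *$Q$-symmetric* if it is holomorphic, real for real $\zeta$, and $2\pi iQ$-periodic. Such a map is also real at $\pi iQ$.

**Lemma B.3 (Continuation).** *There are finite sets $\mathcal T,\mathcal P$ of real polynomials, an integer $q\ge1$ and a constant $C_1$, depending only on $\Sigma$, with the following property.*

*Let $f\in\Sigma$ have arity $r$, let $Q\ge1$ be an integer, and let $W\ge C_1Q$. Let $u:\Omega_W\to\mathbb C^r$ be $Q$-symmetric. Suppose that $T\circ u$ is identically zero or zero-free for each $T\in\mathcal T$ in $r$ variables. Then there are $P\in\mathcal P$ and a $qQ$-symmetric function $y$ such that*
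$$y(0)=f(u(0)),\qquad P(u,y)=0\ \text{ and }\ \partial_yP(u,y)\ne0\ \text{ on }\Omega_W .$$
*If $\Sigma$ is kink-free, then $q$ is odd and $y(\pi iqQ)=f(u(\pi iqQ))$.*

*Proof.* **The finite data.** Let $\mathcal P$ consist of the polynomials $P$ from Lemma B.2. By Hironaka's theorem, compactify each stratum $U$ to a smooth variety $X$ in a projective space. The embedding of $U$ is described by finitely many tuples $(\phi_0:\phi_1:\cdots)$ of real polynomials. Each tuple represents it wherever the tuple is non-zero, and at each point of $U$ some tuple is non-zero. Let $\mathcal T$ consist of all the $e_i$, $h$, $\phi_a$ and $\phi_a-\phi_b$.

Cover the compact set $X(\mathbb R)$ by finitely many conjugation-invariant charts in $X(\mathbb C)$. We choose each chart to be a unit polydisc in coordinates $w$ that commute with conjugation, and in which $U=\{w_1\cdots w_d\ne0\}$ for some $d\ge0$.

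Let $D=\deg_yP$. In each chart consider the *test arcs*
$$\gamma(t):\quad w=(\varsigma_1t^{k_1},\dots,\varsigma_dt^{k_d},0,\dots,0),\qquad \varsigma_i=\pm1,\quad 1\le k_i\le2D!.$$
These are arcs in $\mathbb C^r$, because the coordinates of $\mathbb C^r$ are real rational functions on $X$ that are regular on $U$. Let $q$ be the least common multiple of $q(f,\gamma)$ over all $f$ and their finitely many test arcs. If $\Sigma$ is kink-free, $q$ is odd by Lemma B.1.

**The function $y$.** Choose a stratum containing $u(0)$. The hypothesis on the $e_i$ and $h$ gives $u(\Omega_W)\subseteq U$. Since $\Omega_W$ is simply connected, the simple root $f(u(0))$ continues to a holomorphic root $y$ of $P(u,\cdot)$. By uniqueness, $y(\bar\zeta)=\overline{y(\zeta)}$.

**The loop lies in one chart.** Put $c(s)=u(iQs)$ for real $s$. Then $c$ is $2\pi$-periodic and $c(-s)=\overline{c(s)}$. Choose a tuple $\phi$ that is non-zero at $u(0)$, and an index $a$ maximizing $|\phi_a(u(0))|$.

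Each ratio $\phi_b(u)/\phi_a(u)$ is holomorphic, has modulus at most $1$ at $0$, and is constant or omits $0$ and $1$. By Montel–Marty, its spherical length along the loop is at most $2\pi C_0/C_1$. For large $C_1$, the loop therefore stays uniformly close to the real point $c(0)$ in $X(\mathbb C)$. By the Lebesgue number lemma, it lies in one chart.

**Monodromy in the chart.** Let $\varsigma_i$ be the sign of $w_i(c(0))$. The part of the chart in $U$ has the universal covering
$$\Pi(z,w')=(\varsigma_1e^{z_1},\dots,\varsigma_de^{z_d},w'),\qquad\operatorname{Re}z_i<0 .$$
On this cover, the roots of $P$ are $D$ everywhere distinct holomorphic functions. Translations by $2\pi i\mathbb Z^d$ permute them, so each is periodic under $2\pi iD!\,\mathbb Z^d$.

For $k\in\mathbb Z^d$, the set $R_k=\{\operatorname{Im}z=\pi k,\ w'\text{ real}\}$ is connected and maps into $U(\mathbb R)$. As $f$ is continuous, $f\circ\Pi$ agrees on $R_k$ with exactly one root. Let $Y$ be this root for $R_0$, and call $k$ *good* if the root for $R_k$ is also $Y$. Goodness can be checked at a single point of $R_k$, and depends only on $k$ modulo $2D!$.

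We claim that $2qk$ is good for every $k$, and that $qk$ is good for every $k$ if $\Sigma$ is kink-free. We may assume that $1\le k_i\le2D!$. Let $\gamma$ be the corresponding test arc. For small $t>0$, $f(\gamma(t^q))$ equals a meromorphic germ $g(t)$. The identity
$$Y(qk\tau,0)=g(e^\tau)$$
holds for very negative real $\tau$, and hence on a left half-plane. Taking $\operatorname{Im}\tau=2\pi$ shows that $2qk$ is good. In the kink-free case, Lemma B.1 gives $g(t)=f(\gamma(t^q))$ for small $t<0$ as well. Taking $\operatorname{Im}\tau=\pi$ then shows that $qk$ is good.

**Conclusion.** Lift $c$ to a path $\tilde c$ with $\tilde c(0)\in R_0$. Then $y(iQs)=Y(\tilde c(s))$. Since $c(\pi)$ is real, $\tilde c(\pi)\in R_k$ for some $k$.

Uniqueness of lifts gives $\tilde c(-s)=\overline{\tilde c(s)}$. Thus $\tilde c(s+2\pi)=\tilde c(s)+(2\pi ik,0)$ at $s=-\pi$, and hence for all $s$. It follows that $\tilde c(m\pi)\in R_{mk}$ for every integer $m$.

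Taking $m=2q$ gives $y(2\pi iqQ)=f(u(0))=y(0)$. The roots $y(\zeta+2\pi iqQ)$ and $y(\zeta)$ therefore coincide, so $y$ is $qQ$-symmetric. In the kink-free case, taking $m=q$ gives the last assertion. $\square$

### B.3 Step 3: The Lower Bounds

Let $0<\varepsilon<1/2$, and let $F$ have $n$ neurons. We treat two cases together.

- **(a)** $\Sigma$ is kink-free, $\ell=1$, and $F$ is within $\varepsilon$ of $|x|$ on $[-1,1]$.
- **(b)** $\ell$ is a prime not dividing $q$, and $F$ is within $\varepsilon$ of $x^{1/\ell}$ on $[0,1]$.

Constants below depend only on $\Sigma$ and $\ell$.

**An empty annulus.** Regard $x,y_1,\dots,y_n$ as complex unknowns, and the $u_j$ and $F$ as affine expressions in them. For $1\le j\le n+1$, consider all systems
$$P_1(u_1,y_1)=\dots=P_{j-1}(u_{j-1},y_{j-1})=0,\qquad Z=0\tag{B.1}$$
in $(x,y_1,\dots,y_{j-1})$, with $P_i\in\mathcal P$ of the appropriate arities. For $j\le n$, we let $Z=T(u_j)$ with $T\in\mathcal T$. For $j=n+1$, we let $Z$ be $F$ or $F^\ell-x$.

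Let $\mathcal B$ be the set of $x$-coordinates of all isolated solutions of these systems. The number of systems is at most exponential in $n$, and their degrees are bounded. By Bézout's inequality, $|\mathcal B|+1\le C_2^{n+1}$.

The moduli of the points of $\mathcal B$ cut the interval $((2\varepsilon)^\ell,1)$ into at most $C_2^{n+1}$ subintervals. One of them has the form $(\rho e^{-W},\rho e^W)$ with
$$W\ge\frac{\log(1/(2\varepsilon))}{2C_2^{n+1}}.\tag{B.2}$$
The function $x(\zeta)=\rho e^\zeta$ avoids $\mathcal B$ on $\Omega_W$. Put $Q=q^n$. Suppose, for a contradiction, that $W\ge C_3Q$ for a sufficiently large constant $C_3\ge C_1$.

**Continuing the network.** We construct $q^j$-symmetric functions $y_j(\zeta)$ by applying Lemma B.3 to the neurons in order. Suppose that $y_1,\dots,y_{j-1}$ have been constructed, with polynomials $P_1,\dots,P_{j-1}$. Then $u_j(\zeta)$ is $q^{j-1}$-symmetric.

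If some $Z$ from (B.1) had an isolated zero $\zeta_0$, consider the point $(x(\zeta_0),y_1(\zeta_0),\dots,y_{j-1}(\zeta_0))$. Since every $\partial_yP_i$ is non-zero there and $x(\zeta)$ is locally invertible, the implicit function theorem shows that the nearby solutions of the first $j-1$ equations are exactly those parametrized by $\zeta$ near $\zeta_0$. The point would be an isolated solution of (B.1), giving $x(\zeta_0)\in\mathcal B$, which is impossible.

So each $Z$ is identically zero or zero-free, and Lemma B.3 supplies $y_j$.

The resulting output $\hat F(\zeta)$ is $Q$-symmetric, and $\hat F(0)=F(\rho)$. In case (a), $q$ is odd, so $x(\pi iq^j)=-\rho$ for every $j$. By the last assertion of Lemma B.3 and induction, at all odd multiples of $\pi iq^j$ the function $y_j$ equals the true value of neuron $j$ on input $-\rho$. Hence
$$\hat F(\pi iQ)=F(-\rho)\qquad\text{in case (a).}\tag{B.3}$$

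**The contradiction.** The isolated-zero argument with $j=n+1$ shows that $H=\hat F^\ell/x$ is constant or omits $0$ and $1$. Since $\rho^{1/\ell}>2\varepsilon$, we have $2^{-\ell}\le H(0)\le2^\ell$. Along the segment from $0$ to $2\pi iQ$, the spherical length of $H$ is at most $2\pi C_0/C_3$. For large $C_3$, it follows that $\operatorname{Re}H>0$ on this segment.

In case (a), however, (B.3) gives $H(\pi iQ)=-F(-\rho)/\rho<0$, because $F(-\rho)\ge\rho-\varepsilon>0$.

In case (b), the winding number of $H$ about $0$ along the segment is zero. It also equals $\ell m-Q$, where the integer $m$ is the winding number of $\hat F$. This is impossible, since $\ell\nmid q^n$.

Therefore $W<C_3q^n$. Together with (B.2), this gives
$$n=\Omega(\log\log(1/\varepsilon)).$$

This proves the lower bound in Theorem 3.2(2) and the first assertion of Theorem 3.3. For univariate $\Sigma$, Lemma A.1 with $G=\Lambda$ puts all Puiseux exponents along arcs in $\Lambda_0(\Sigma)\subseteq\mathbb Q$. Every prime dividing $q$ is then invertible in $\Lambda_0(\Sigma)$, which proves the second assertion. $\square$

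### B.4 Step 4: Completing the Trichotomy

We first show that if some $f\in\Sigma$ is non-polynomial, then $|x|$ or $1/x$ is free.

A continuous semialgebraic function has polynomial growth. If all restrictions of $f$ to lines were polynomials, their degrees would be bounded, and interpolation in each variable would make $f$ a polynomial. So some restriction is non-polynomial. Lemma A.2(1) gives a free semialgebraic $b$ with $b(0)=1$ and $b(+\infty)=0$.

- If $b$ vanishes near $+\infty$, put $t_0=\sup\{t:b(t)\ne0\}$. Lemma A.2(2) applies to $g(t)=b(t_0-t)$, so $|x|$ is free.
- Otherwise $b(t)\sim c\,t^{-a/m}$ for some $c\ne0$ and positive integers $a,m$. By dilation, $t^{-a/m}$ is free on $(0,\infty)$, and hence so is $t^{-1}=t^{a-1}(t^{-a/m})^m$. Then $1/t=t\cdot(t^2)^{-1}$ is free on $\mathbb R\setminus\{0\}$.

**Case 1.** A function with a kink is non-polynomial, so we may assume that $1/t$ is free. In the notation of Definition 2.3, the function $(f(\gamma(t))-p(t))/(ct^j)$ is then free off $0$. Its dilations converge locally uniformly to $\operatorname{sgn}t$. Apply Lemma A.2(2) to $g=1+\operatorname{sgn}$.

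**Case 2.** By Step 3, $|x|$ is not free, so $1/t$ is. We use Zolotarev's iteration, as in [3]. The odd function
$$t\mapsto \frac{2\sqrt\delta\,t}{t^2+\delta}$$
is free with a neuron count independent of $\delta\in(0,1)$. It maps $[0,1]$ into itself, and $[\delta,1]$ into $[\delta',1]$, where $\delta'=2\sqrt\delta/(1+\delta)$.

We have $\delta'\ge\sqrt\delta$ and $1-\delta'\le(1-\delta)^2$. So a composition $z$ of $O(\log\log(1/\varepsilon))$ such maps sends $[\varepsilon/2,1]$ into $[1-\varepsilon/2,1]$. Then $x\,z(x)$ is within $\varepsilon/2$ of $|x|$ on $[-1,1]$, and it is free with $O(\log\log(1/\varepsilon))$ neurons.

**Case 3.** For the upper bound, take $z$ to be $O(\log(1/\varepsilon))$ iterations of $t\mapsto(3t-t^3)/2$. This odd map increases on $[0,1]$, multiplies $t\le1/2$ by at least $11/8$, and its iterates converge quadratically to $1$.

For the lower bound, an $n$-neuron network is a polynomial of degree at most $D^n$, where $D$ is the largest degree in $\Sigma$. By Bernstein's theorem [17], its distance from $|x|$ on $[-1,1]$ is at least $cD^{-n}$ for an absolute $c>0$. $\square$

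## Appendix C. Proofs of the Implications

*Proof of Corollary 4.1.* For both activations, $\Lambda$ is generated by $(\alpha,0)$, so
$$\Lambda=\{(P(\alpha),\,P(0)\bmod2):P\in\mathbb Z[X]\}.$$
This ring contains $(0,1)$ exactly when some integer polynomial with odd constant term vanishes at $\alpha$. By Gauss's lemma, that is the stated condition. Apply Theorem 3.1(2). $\square$

*Proof of Corollary 4.2.* Let $O_m$ be the set of $\alpha$ such that, for some $\varepsilon<1/m$, a network with at most $\varphi(\varepsilon)$ neurons approximates $|x|$ on $[-1,1]$ with error less than $\varepsilon$. With its weights fixed, a network depends continuously on $\alpha$, so $O_m$ is open.

By Corollary 4.1, $O_m$ contains every rational with odd numerator, so it is dense. The transcendental members of $\bigcap_mO_m$ thus form a residual set. For them, $S_\Sigma$ is unbounded by the same corollary, and it is monotone. $\square$

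*Proof of Corollary 4.3.* If the radical gates are free, Theorem 3.1(1) gives $1/\ell\in\Lambda_0$ for every $\ell\le r^\star$.

Conversely, suppose that $r^\star!$ is invertible. Let $A$ be the semiring of real $\alpha$ such that $t^\alpha$ is free on $(0,\infty)$. By Lemma A.3, $A$ contains a set of ring generators of $\Lambda_0$. Since $\Lambda_0\ne\mathbb Z$, one of them, say $\beta$, is not an integer. Differentiation and multiplication by $t$ give $\beta+\mathbb Z\subseteq A$.

It follows that $P(\beta)\in A$ for every $P\in\mathbb Z[X]$ with positive leading coefficient $a$. This is immediate in degrees $0$ and $1$. In degree $d\ge2$, write $P=aX^{d-1}(X-K)+P_1$ with $K$ a large integer. Then $P_1$ has degree $d-1$ and positive leading coefficient, so induction applies.

Taking $P+1$ to be the minimal polynomial of $\beta$ gives $-1\in A$. Hence $A$ is a ring containing $\Lambda_0$. So $1/x$ is free off $0$, and for $1\le\ell\le r^\star$ the function
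$$|x|^{1/\ell}=\lim_{\eta\downarrow0}(x^2+\eta)^{1/(2\ell)}$$
is free on $\mathbb R$. The case $\ell=1$ gives maxima. Odd roots are $|\max(x,0)|^{1/\ell}-|\max(-x,0)|^{1/\ell}$. Composing the free gates gives the claim about circuits. $\square$

*Proof of Corollary 4.4.* The Bellman–Ford recursion uses a fixed number of additions and minima, all Lipschitz and evaluated on bounded sets. Emulating each minimum to accuracy $c_k\varepsilon$, for a small constant $c_k>0$, gives the upper bounds.

For the lower bounds, let the two vertices be $1$ and $2$, and fix $w_-<a<1/2$. Give the edges $13$ and $32$ weight $a$, the edge $12$ weight $2a+\eta x$, and all other edges weight $1$. For a small fixed $\eta>0$ and $|x|\le1$, these weights are admissible and the distance is $2a+\eta(x-|x|)/2$. So at least $S_\Sigma(2\varepsilon/\eta)$ neurons are needed. Apply Theorem 3.2. $\square$
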